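\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\def\C{\mathbb C}
\def\R{\mathbb R}
\def\St{\mathcal S}
\DeclareMathOperator{\vol}{vol}
\numberwithin{equation}{section}
\newtheorem{Tm}{{\bf Theorem}}[section]
\newtheorem{La}[Tm]{{\bf Lemma}}
\newtheorem{Pn}[Tm]{{\bf Proposition}}
\newtheorem{Dn}[Tm]{{\bf Definition}}
\title[Convex pieces in ``wrong'' side interpolation]
{How many convex pieces does ``wrong'' side positive real
interpolation need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Alpay and Lewkowicz used convex sets of denominators, or of
numerators, to describe part of the positive real functions of
degree $m$ which interpolate at $m$ nodes in the open left half
plane. We find how far such a description can go. After a Cayley
transform, every convex set of real monic stable polynomials of
degree $m$ fills at most a fraction $2(m+1)(e/\pi)^{m/2}$ of the
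stability region. For suitable data, it takes $e^{\Theta(m)}$
convex pieces to contain half of the interpolants, by volume. To
contain all interpolants with poles in the disk with diameter
$[-1/\delta,-\delta]$, the worst data need
$\delta^{-\gamma_m+o(1)}$ pieces for fixed $m$ and $\delta\to0$.
Here $\gamma_m$ is $\lfloor m/4\rfloor$, plus $\frac12$ when
$m\equiv3\pmod4$. For fixed $\delta$ and $m\to\infty$ they need
$m^{(c+o(1))\log m}$ pieces, with an explicit $c=c(\delta)$.
\end{abstract}
\maketitle

\section{Introduction}

{\bf Problem Formulation}
\vskip 0.2cm

Let $x_1,\ldots,x_m$ be distinct nodes in $\C_l$, the open left half
plane, and let $y_1,\ldots,y_m\in\C$. The data are always assumed to
be closed under complex conjugation. A real rational function is
{\em positive real} if it is analytic, with non-negative real part,
in the open right half plane. Alpay and Lewkowicz \cite{AL} showed
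that
\begin{equation}\label{eq:interp}
f(x_j)=y_j\qquad\qquad j=1,\ldots,m
\end{equation}
always has a positive real solution of degree at most $m$. Their
recipe parametrizes, by a few convex sets, what they call a large
subset of the solutions, and they point out that some solutions are
missed. We ask how large this subset is, and how many convex sets a
better recipe would need. Throughout, an {\em interpolant} is a
positive real solution of Eq.~\eqref{eq:interp} of degree exactly $m$.
\vskip 0.2cm

It is convenient to use the variable $z=\frac{1+s}{1-s}$, which takes
$\C_l$ to the open unit disk. Let $z_j$ be the images of the nodes,
and put $\eta(z)=\prod_j(z-z_j)$. A positive real function of degree
$m\ge1$ is finite and positive at $z=\infty$, so its numerator and its
denominator both have degree $m$ in $z$. We denote by
$\St_m\subset\R^m$ the set of real monic polynomials of degree $m$
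which are {\em stable}, i.e. have all their zeros in $|z|<1$.

\begin{Dn}
{\rm A set of positive real functions of degree $m$ is a
{\em convex piece} if there is a convex set $K\subset\St_m$ whose
closure contains all their monic denominators, or contains all their
monic numerators.}
\end{Dn}

No condition is put on the other polynomial, and $K$ may depend on the
data. The interpolants produced in \cite{AL} lie in two convex pieces,
one from Step 4 there and one from Step 5. Both use
\begin{equation}\label{eq:Keta}
K_\eta=\Big\{d\in\St_m~:~{\rm Re}\,\frac{d(z)}{\eta(z)}>0
\ \text{ for }|z|=1\Big\},
\end{equation}
which is convex by the argument principle. Up to a null set, $K_\eta$
is the set of denominators of \cite[Step 3]{AL}, written in the
variable $z$.
\vskip 0.2cm

If $m\le2$, then $\St_m$ is convex and one piece suffices. If
$m\ge3$, then $\St_m$ is not convex. Its convex hull was found in
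\cite{FM} and its volume in \cite{Fam}. Many convex subsets have been
proposed for controller design, among them ellipsoids \cite{HPAS},
polytopes \cite{Nu} and the sets $K_\eta$ themselves \cite{HSK}. A
convex set of stable polynomials need not lie in any $K_\eta$; see
\cite{Xu} for a counterexample which is a box of Hurwitz polynomials.
We know of no earlier exponential bound on the relative volume of an
arbitrary convex subset of $\St_m$, nor of earlier asymptotics for the
number of convex subsets needed in a covering.
\vskip 0.2cm

{\em We prove that every convex $K\subset\St_m$ satisfies
\[
\frac{\vol K}{\vol\St_m}\le2(m+1)\Big(\frac e\pi\Big)^{m/2}.
\]
For an explicit data set, the number of convex pieces needed to
contain half of the interpolants, by volume, is $e^{\Theta(m)}$.}
\vskip 0.2cm

The question can also be posed without choosing a measure. For
$0<\delta<1$, say that $f$ has {\em margin} $\delta$ if its poles lie
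in the closed disk of the $s$-plane with diameter
$[-1/\delta,-\delta]$. This is the disk
\[
|z|\le\rho:=\frac{1-\delta}{1+\delta}\,.
\]
Let $N(m,\delta)$ be the least $N$ such that, for every data set with
$m$ nodes, $N$ convex pieces contain all interpolants of margin
$\delta$.
\vskip 0.2cm

{\em We determine the growth of $N(m,\delta)$ in each variable:
\begin{align*}
\log N(m,\delta)&\sim\frac{\log^2m}{2\log(1/\rho)}
&&(\delta\text{ fixed},\ m\to\infty),\\
N(m,\delta)&=\delta^{-\gamma_m+o(1)}
&&(m\text{ fixed},\ \delta\to0),
\end{align*}
where
\begin{equation}\label{eq:gamma}
\gamma_m=\begin{cases}\lfloor m/4\rfloor+\frac12&m\equiv3\pmod4,\\
\lfloor m/4\rfloor&\text{otherwise.}\end{cases}
\end{equation}}

The idea behind the volume bound is the following. On the unit circle,
the real parts of the members of a convex set of stable polynomials
alternate in sign at $m+1$ {\em common} points. This puts the set
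inside a simplex, whose volume is given by a Vandermonde determinant.
\vskip 0.2cm

\noindent
Section 2 has five steps.
\vskip 0.2cm

\noindent
Step 1 expresses convexity through the phase of a polynomial.
\vskip 0.2cm

\noindent
Step 2 bounds the volume of one convex set. It also shows that for
suitable nodes, $K_\eta$ is optimal up to the base of the exponential.
\vskip 0.2cm

\noindent
Step 3 counts the pieces needed for half of the interpolants.
\vskip 0.2cm

\noindent
Steps 4 and 5 estimate $N(m,\delta)$, for a fixed margin and for a
fixed degree respectively.
\vskip 0.2cm

\noindent
Section 3 contains examples, and remarks on what is left open.

\section{A Count}

The letters $c,C$ stand for positive constants which may change from
line to line. They are absolute in Steps 1--3.

\subsection{Step 1: Convex sets of stable polynomials and their phases}

For $d\in\St_m$ let $\Phi_d(\theta)$ be the continuous argument of
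$d(e^{i\theta})$ with $\Phi_d(0)=0$. Write the zeros of $d$ as
\[
\frac{1-\kappa_j}{1+\kappa_j}\,e^{i\theta_j},\qquad
0<\kappa_j\le1,\quad-\pi<\theta_j\le\pi,
\]
taking $\theta_j=0$ for a zero at the origin. Let $\St_m(\delta)$ be
the set of $d$ with all $\kappa_j\ge\delta$, i.e. with all zeros in
$|z|\le\rho$. Adding the arguments of the linear factors gives
\begin{equation}\label{eq:phase}
\Phi_d(\theta)=\frac{m\theta}2+\sum_{j=1}^m
\Big(\frac{\theta_j}2+H(\theta-\theta_j,\kappa_j)\Big),
\end{equation}
where $H(u,\kappa)$ is the continuous argument of
$\kappa\cos\frac u2+i\sin\frac u2$ which vanishes at $u=0$. The
function $H$ is odd in $u$, it gains $\pi$ when $u$ gains $2\pi$, and
\begin{equation}\label{eq:H}
H(u,\kappa)=\frac\pi2-\arctan\Big(\kappa\cot\frac u2\Big)
\qquad\qquad0<u<2\pi.
\end{equation}
With $\|u\|$ the distance from $u$ to $2\pi\mathbb Z$, differentiation
gives
\begin{equation}\label{eq:dH}
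0<\partial_uH\le\frac{C\kappa}{(\|u\|+\kappa)^2}\,,\qquad\qquad
|\partial_\kappa H|\le\frac C{\|u\|+\kappa}\,.
\end{equation}
In particular, $\Phi_d(\theta)-\frac{m\theta}2$ increases strictly
from $0$ to $\frac{m\pi}2$ on $[0,\pi]$.
\vskip 0.2cm

We first recall the bounded phase condition, see e.g. \cite{BCK},
\cite{Ra}.

\begin{La}\label{La:phase}
The convex hull of $E\subset\St_m$ lies in $\St_m$ if and only if
$|\Phi_d-\Phi_{\tilde d}|<\pi$ on $[0,\pi]$ for all $d,\tilde d\in E$.
\end{La}

{\bf Proof :}\quad
If a phase difference reaches $\pm\pi$ at $\theta$, then a convex
combination of the two polynomials vanishes at $e^{i\theta}$.
Otherwise, the values at $e^{i\theta}$ of finitely many members of $E$
always lie in an open half plane with $0$ on its boundary. So no
member of the hull vanishes on the unit circle. As the hull is
connected, all its members are stable.
\qed
\vskip 0.2cm

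Call $d,\tilde d\in\St_m$ {\em separated} if
$|\Phi_d-\Phi_{\tilde d}|>\pi$ somewhere. This is an open condition,
so the closure of a convex subset of $\St_m$ contains no separated
pair. The next lemma is the usual visibility bound for coverings by
convex sets, cf. \cite{MV}, adapted to interpolation.

\begin{La}\label{La:sep}
Suppose that $\St_m(\delta)$ contains $N$ pairwise separated
polynomials. Then for any $m$ nodes, and all $y_1,\ldots,y_m$
sufficiently close to $1$, at least $N$ convex pieces are needed to
contain the interpolants of margin $\delta$.
\end{La}

{\bf Proof :}\quad
Moving zeros slightly within $|z|\le\rho$, we may assume that none of
the $N$ polynomials vanishes at a node. For each of them, say $d$, put
\[
f=\frac{d+r\eta+p}d\,,
\]
where $\deg p<m$ and $p(z_j)=(y_j-1)d(z_j)$. Take first $r>0$ small,
and then the $y_j$ close to $1$. Each $f$ has degree $m$, takes the
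prescribed values and is close to $1$ on $|z|\ge1$. The $N$ monic
numerators are close to the denominators, so they too are pairwise
separated. Hence a convex piece contains at most one of these
interpolants.
\qed

\subsection{Step 2: The volume of a convex set of stable polynomials}

We recall how $\vol\St_m$ is computed, see \cite{Fam}, \cite{BD}. For
$d$ of degree $k$ put $d^*(z)=z^kd(1/z)$. The Schur--Cohn recursion
\begin{equation}\label{eq:SC}
d_0=1,\qquad d_k=zd_{k-1}+\alpha_kd_{k-1}^*
\end{equation}
gives a bijection $(\alpha_1,\ldots,\alpha_m)\mapsto d_m$ from
$(-1,1)^m$ onto $\St_m$. The constant term of $d_k$ is $\alpha_k$. Its
other non-leading coefficients are obtained from those of $d_{k-1}$ by
the matrix $I+\alpha_kJ$, where $J$ reverses $k-1$ coordinates. So the
Jacobian is
\begin{equation}\label{eq:Jac}
\prod_{k=1}^m(1+\alpha_k)^{\lceil(k-1)/2\rceil}
(1-\alpha_k)^{\lfloor(k-1)/2\rfloor}.
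\end{equation}
With $j=\lfloor\frac{k-1}2\rfloor$, the integral of the $k$th factor
is $\sqrt\pi\,\Gamma(j+1)/\Gamma(j+\frac32)$. It equals $2$ for $k=1$.
By log-convexity of $\Gamma$ it is at least $\sqrt{2\pi/(k+1)}$, and
for $k\ge2$ at most $\sqrt{2\pi/(k-1)}$. Thus
\begin{equation}\label{eq:vol}
\frac{(2\pi)^{m/2}}{\sqrt{(m+1)!}}\le\vol\St_m\le
\frac{2(2\pi)^{(m-1)/2}}{\sqrt{(m-1)!}}\,.
\end{equation}

For $0=\sigma_0<\sigma_1<\cdots<\sigma_m=\pi$ let
\[
W(\sigma)=\prod_{0\le k<l\le m}(2\cos\sigma_k-2\cos\sigma_l).
\]
The maximum of $W$ is classical, and goes back to Stieltjes. The
following estimate is enough for us.

\begin{La}\label{La:W}
One has $W(\sigma)^4\le64e(m+1)^3(2m)^{2m}$. If $\sigma_k=k\pi/m$,
then $W(\sigma)^2=8m(2m)^m$.
\end{La}

{\bf Proof :}\quad
Let $W_0$ be the part of the product with $0<k<l<m$, and let
$P=\prod_{0<k<m}2\sin\sigma_k$. Then $W=4W_0P^2$. The Vandermonde
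determinant of the $2m$ points $e^{\pm i\sigma_k}$ has modulus
$V=2W_0^2P^3$. The confluent one, in which $1$ and $-1$ are doubled,
has modulus $\hat V=16W_0^2P^5$. Hence $W^4=8V\hat V$ and $W^2=8VP$.

All entries of the two matrices are unimodular, except in the two
derivative rows, where their moduli are at most $2m+1$. Hadamard's
inequality gives $V\le(2m)^m$ and $\hat V\le(2m+2)^{m+3}$, and the
first claim follows. For $\sigma_k=k\pi/m$ one has $V=(2m)^m$ and
$P=m$.
\qed
\vskip 0.2cm

Two known facts underlie the next proof, and we derive both on the
way. A convex set of monic real-rooted polynomials has a common
interlacer \cite{Fe}, \cite{De}. The polynomials with a given
interlacer form a simplex, whose volume is a case of the
Dixon--Anderson integral \cite{An}.

\begin{Tm}\label{Tm:volume}
Let $m\ge1$.
\begin{itemize}
\item[(i)] Every convex set $K\subset\St_m$, and in particular every
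$K_\eta$, satisfies
\[
\vol K\le2(m+1)\,(e/\pi)^{m/2}\,\vol\St_m .
\]
\item[(ii)] If all the nodes $x_j$ are sufficiently close to $-1$, then
\[
\vol K_\eta\ge(\pi e)^{-m/2}\,\vol\St_m .
\]
\end{itemize}
\end{Tm}

{\bf Proof :}\quad
(i) Define a monic polynomial $Q_d$ of degree $m$ by
\[
Q_d(z+z^{-1})=d(z)+d(z^{-1}).
\]
The affine map $d\mapsto Q_d$ is triangular with diagonal
$2,1,\ldots,1$, so it doubles volume. For $d\in\St_m$ the zeros of
$Q_d$ are $2\cos t_k(d)$, $k=1,\ldots,m$, where
$\Phi_d(t_k(d))=(k-\frac12)\pi$.

For $d,\tilde d\in K$ we have $t_k(d)<t_{k+1}(\tilde d)$. Indeed,
otherwise $\Phi_{\tilde d}-\Phi_d\ge\pi$ at $t_{k+1}(\tilde d)$,
contrary to Lemma \ref{La:phase}. Put $\sigma_0=0$, $\sigma_m=\pi$
and $\sigma_k=\sup_{d\in K}t_k(d)$ for $0<k<m$. Then
\[
\sigma_{k-1}\le t_k(d)\le\sigma_k\qquad\qquad
d\in K,\quad k=1,\ldots,m.
\]
If two of the $\sigma_k$ coincide, all the $Q_d$ share a zero and
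$\vol K=0$. Otherwise put $\xi_k=2\cos\sigma_k$ and
$\psi_k(x)=\prod_{l\ne k}(x-\xi_l)$. Lagrange's formula reads
\[
Q_d=\sum_{k=0}^m\frac{Q_d(\xi_k)}{\psi_k(\xi_k)}\,\psi_k .
\]
The coefficients are non-negative, since $(-1)^kQ_d(\xi_k)\ge0$ and
$(-1)^k\psi_k(\xi_k)>0$. They sum to $1$, since all the polynomials
are monic. So $Q_d$ lies in the simplex with vertices
$\psi_0,\ldots,\psi_m$.

The coefficient matrix of the $\psi_k$, multiplied by the Vandermonde
matrix of the $\xi_k$, is ${\rm diag}(\psi_k(\xi_k))$, whose
determinant is $\pm W(\sigma)^2$. Hence the simplex has volume
$W(\sigma)/m!$, and
\begin{equation}\label{eq:simplex}
\vol K\le\frac{W(\sigma)}{2\,m!}\,.
\end{equation}
By Lemma \ref{La:W}, Eq.~\eqref{eq:vol} and
$m!\ge\sqrt{2\pi m}\,(m/e)^m$,
\[
\frac{\vol K}{\vol\St_m}\le
(4e)^{1/4}(m+1)^{5/4}\Big(\frac{m^m}{\pi^mm!}\Big)^{1/2}\le
\Big(\frac{4e}\pi\Big)^{1/4}(m+1)\Big(\frac e\pi\Big)^{m/2}.
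\]

(ii) Take $\sigma_l=l\pi/m$, and let $T$ be the simplex with vertices
\[
z^m+\sum_{k=1}^m\Big(1-\frac k{m+1}\Big)\,2\cos(k\sigma_l)\,z^{m-k}
\qquad\qquad l=0,\ldots,m.
\]
For a vertex $d$, the function ${\rm Re}(d/z^m)$ on the unit circle is
the average of two translates of the Fej\'er kernel. So this function
is non-negative for $d\in T$, and positive for $d$ in the interior of
$T$. As the nodes tend to $-1$, $\eta$ tends to $z^m$, and every
compact subset of the interior of $T$ eventually lies in $K_\eta$.

Since $2\cos k\sigma$ is a monic polynomial of degree $k$ in
$2\cos\sigma$,
\[
\vol T=\frac{W(\sigma)}{m!}\prod_{k=1}^m\Big(1-\frac k{m+1}\Big)
=\frac{\sqrt{8m}\,(2m)^{m/2}}{(m+1)^m}\,.
\]
By Eq.~\eqref{eq:vol} and $m!\ge(m/e)^m$, the ratio
$\vol T/\vol\St_m$ is at least $\frac{2\sqrt\pi}e(\pi e)^{-m/2}$.
Finally, $2\sqrt\pi>e$.
\qed

\subsection{Step 3: Containing half of the interpolants}

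By Theorem \ref{Tm:volume}, exponentially many convex subsets are
needed to cover half of $\St_m$. We next show that exponentially many
suffice.

\begin{Pn}\label{Pn:cover}
There are at most $C^m$ convex subsets of $\St_m$ whose union misses
at most a fraction $2^{-m}$ of its volume.
\end{Pn}

{\bf Proof :}\quad
We may assume $m\ge3$. Let $0=\tau_0<\cdots<\tau_m=\pi$ be the points
where $\Phi_d(\theta)-\frac{m\theta}2$ equals
$0,\frac\pi2,\ldots,\frac{m\pi}2$, and put
$G(d)=\prod_{k=1}^m(\tau_k-\tau_{k-1})$. We first show that $G$ is
rarely small.

The zeros of $d+d^*$ are the $e^{\pm i\tau_k}$ with $k$ odd, and those
of $d-d^*$ are the $e^{\pm i\tau_k}$ with $k$ even. Thus
\[
d=\tfrac{1+\alpha}2A+\tfrac{1-\alpha}2B,\qquad\alpha=d(0)\in(-1,1),
\]
where $A=A^*$ and $B=-B^*$ are the monic polynomials with these zeros.
Let $n$ be the number of odd $k$ with $0<k<m$. The $n$ coefficients
following the leading one determine $A$. Up to signs, they are a
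unipotent affine image of the elementary symmetric functions of the
corresponding numbers $2\cos\tau_k$. So their Jacobian with respect to
these $\tau_k$ has the modulus of a Vandermonde determinant in the
$2\cos\tau_k$, times $\prod2\sin\tau_k$. By Hadamard's inequality in
the basis $1,2\cos\tau,2\cos2\tau,\ldots$, this is at most
$(4\sqrt n)^n$. The same holds for $B$, with $m-1-n$ in place of $n$.
For fixed $\alpha$, each of these $m-1$ coefficients enters at most
two coefficients of $d$, with weights of modulus at most $1$.

It follows that $(\alpha,\tau_1,\ldots,\tau_{m-1})\mapsto d$ has
Jacobian at most $C^mm^{m/2}$. By Dirichlet's integral, $G^{-1/2}$ has
integral $\pi^{m-1}/\Gamma(m/2)$ over all ordered
$\tau_1,\ldots,\tau_{m-1}$. Together with Eq.~\eqref{eq:vol}, this
shows that the mean of $G^{-1/2}$ over $\St_m$ is at most
$C^mm^{m/2}$. By Markov's inequality, there is $c>0$ such that
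\begin{equation}\label{eq:good}
G(d)\ge(c/m)^m
\end{equation}
outside a fraction $4^{-m}$ of $\St_m$.

Now draw $m$ independent uniform points of $(0,\pi)$, and order them
as $u_1<\cdots<u_m$. Let $E$ be the set of $d$ with
$\tau_{k-1}<u_k<\tau_k$ for all $k$. For $d\in E$, the function
$\Phi_d-\frac{m\theta}2$ maps $[u_k,u_{k+1}]$ into
$\big(\frac{(k-1)\pi}2,\frac{(k+1)\pi}2\big)$, and it maps $[0,u_1]$
and $[u_m,\pi]$ into fixed intervals of length $\frac\pi2$. By Lemma
\ref{La:phase}, the convex hull of $E$ lies in $\St_m$.

A given $d$ satisfying Eq.~\eqref{eq:good} belongs to $E$ with
probability $m!\,\pi^{-m}G(d)\ge(\frac c{\pi e})^m$. After
$\lceil2m(\pi e/c)^m\rceil$ independent draws, it is uncovered with
probability at most $e^{-2m}$. The expected uncovered fraction of
$\St_m$ is thus at most $4^{-m}+e^{-2m}\le2^{-m}$.
\qed
\vskip 0.2cm

To measure sets of interpolants, note that the pairs $(\nu,d)$ of real
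polynomials of degree at most $m$ with $\nu(z_j)=y_jd(z_j)$ form a
linear space of dimension $m+2$. The {\em volume} of a set of
interpolants is the Lebesgue measure, in this space, of the pairs such
that $\nu/d$ belongs to the set and both leading coefficients lie in
$(0,1]$.

\begin{Tm}\label{Tm:half}
Let $y_1=\cdots=y_m=1$, and let the nodes be such that $|\eta|\le2$ on
the unit circle, e.g. $\eta(z)=z^m-2^{-m}$. Then every convex piece
contains at most a fraction
\[
6(m+1)\,e^{4\sqrt m}\,(e/\pi)^{m/2}
\]
of the volume of the interpolants. For large $m$, the least number of
convex pieces containing half of this volume lies between
$(\pi/e)^{m/2-C\sqrt m}$ and $C^m$.
\end{Tm}

{\bf Proof :}\quad
Here $\nu=d+r\eta$, and the coordinates $(d,r)$ and $(\nu,r)$ give the
same Lebesgue measure. For fixed $d$, or fixed $\nu$, the number $r$
is confined to an interval of length $1$. So the interpolants whose
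monic denominator lies in a measurable set $E$ have volume at most
$\vol E\int_0^1a^m\,{\rm d}a=\vol E/(m+1)$. The same holds for
numerators.

Next, let $p\in\St_m$ have parameters $\alpha_k$ in Eq.~\eqref{eq:SC},
and put $\mu(p)=\prod_k(1-|\alpha_k|)$. By the recursion,
$|p|\ge\mu(p)$ on the unit circle. Take $d=ap$ with $0<a\le1$, and
$-\frac12a\mu(p)<r<0$. Then $|r\eta/d|<1$ for $|z|\ge1$, and the
leading coefficient of $\nu$ lies in $(0,1]$. So almost every such
pair gives an interpolant, and the total volume is at least
$\frac1{2(m+2)}\int_{\St_m}\mu$.

By Eq.~\eqref{eq:Jac}, for $p$ uniform in $\St_m$ the $\alpha_k$ are
independent, and the mean of $\alpha_k^2$ is
$1/(2\lfloor\frac{k-1}2\rfloor+3)\le1/(k+1)$. Hence the mean of $\mu$
is at least $\prod_{k=1}^m(1-(k+1)^{-1/2})\ge e^{-4\sqrt m}$.

Thus the interpolants with monic denominator in $E$, and likewise
those with monic numerator in $E$, form a fraction of at most
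$3e^{4\sqrt m}\vol E/\vol\St_m$. Applying this to the closure of a
convex set, and using Theorem \ref{Tm:volume}, gives the first claim
and the lower bound. Applying it to the set missed in Proposition
\ref{Pn:cover}, together with the null set $\partial\St_m$, gives the
upper bound.
\qed

\subsection{Step 4: All interpolants of a fixed margin, for large degree}

Let $p_k$ be the sum of the $k$th powers of the zeros of $d$.
Expanding $\log(d/z^m)$ gives
\begin{equation}\label{eq:Fourier}
\Phi_d(\theta)=m\theta+\sum_{k\ge1}\frac{p_k}k\sin k\theta .
\end{equation}
This allows us to follow the Vitushkin--Kolmogorov--Tikhomirov
computation of the entropy of analytic functions, see \cite{KT}.

\begin{Tm}\label{Tm:margin}
For fixed $\delta\in(0,1)$ and $m\to\infty$,
\[
\log N(m,\delta)=\frac{\log^2m}{2\log(1/\rho)}+O(\log m\,\log\log m).
\]
The lower bound holds for arbitrary nodes and $y_1=\cdots=y_m=1$.
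\end{Tm}

{\bf Proof :}\quad
Put $n=\lceil\log m/\log(1/\rho)\rceil$. Then
\[
\log\prod_{k=1}^nm\rho^k=\frac{\log^2m}{2\log(1/\rho)}+O(\log m).
\]
So it suffices to show that $N(m,\delta)$ equals this product up to a
factor $n^{O(n)}$.

On $\St_m(\delta)$ one has $|p_k|\le m\rho^k$. Sort the polynomials by
the integers $\lfloor np_k\rfloor$, $k\le n$. There are at most
$\prod_{k\le n}(2nm\rho^k+2)$ classes. By Eq.~\eqref{eq:Fourier}, two
phases in one class differ by at most $1+\frac2{n(1-\rho)}$, which is
less than $\pi$ for large $m$. By Lemma \ref{La:phase}, the
interpolants with denominators in one class form a convex piece. As
$m\rho^k\ge\rho$ for $k\le n$, the upper bound follows.

For the lower bound take $a_1,\ldots,a_n\in[0,\frac1{4n}]$, and
consider the probability density
$\frac1{2\pi}(1+2\sum_ka_k\cos k\theta)$ on $[-\pi,\pi]$. Let
$\theta_j$ be its quantile of order $(j-\frac12)/m$. By symmetry,
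$d=\prod_{j=1}^m(z-\rho e^{i\theta_j})$ is real. The counting function
of the $\theta_j$ differs by at most $\frac12$ from $m$ times the
distribution function, and $\cos k\theta$ has total variation $4k$.
Hence
\[
\Big|\frac{p_k}k-\frac{m\rho^ka_k}k\Big|\le2\qquad\qquad k\le n.
\]
If two polynomials are not separated, then by Eq.~\eqref{eq:Fourier}
their values of $p_k/k$ differ by at most
$\frac2\pi\int_0^\pi\pi|\sin k\theta|\,{\rm d}\theta=4$. Let each
$a_k$ run through the multiples of $9k/(m\rho^k)$ in
$[0,\frac1{4n}]$. This yields at least
$\prod_{k\le n}m\rho^k/(36n^2)$ pairwise separated polynomials, and
Lemma \ref{La:sep} applies.
\qed

\subsection{Step 5: All interpolants of a fixed degree, for small margin}

Locating each zero near the unit circle to within its distance from
the circle would take about $\delta^{-\lfloor m/2\rfloor}$ pieces. The
true exponent is roughly half of this. In this step the constants
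depend on $m$ only.

\begin{Tm}\label{Tm:degree}
Fix $m\ge1$ and let $\gamma_m$ be as in Eq.~\eqref{eq:gamma}. For all
sufficiently small $\delta>0$,
\[
c\,\delta^{-\gamma_m}\le N(m,\delta)\le
C\,\delta^{-\gamma_m}\log^{2m}(1/\delta).
\]
The lower bound holds for arbitrary nodes and $y_1=\cdots=y_m=1$. In
particular, for these data and $m\ge3$, no finite union of convex
pieces contains all the interpolants.
\end{Tm}

{\bf Proof :}\quad
We may assume $m\ge3$. The proof has four stages.
\vskip 0.2cm

\noindent
{\bf 5a}\quad The lower bound.
\vskip 0.2cm

Let $q=\lfloor m/4\rfloor$. Fix disjoint closed intervals
$J_0,\ldots,J_q\subset(0,\pi)$, with
$J_0=[\frac\pi2-\frac1{10},\frac\pi2+\frac1{10}]$. Put
$P_\tau(z)=(z-\rho e^{i\tau})(z-\rho e^{-i\tau})$. For $\theta\ne\tau$
in the union of these intervals, Eqs.~\eqref{eq:phase} and
\eqref{eq:H} give
\begin{equation}\label{eq:step}
\Phi_{P_\tau}(\theta)=\theta+\pi{\mathbf 1}_{\theta>\tau}
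+O\big(\delta/|\theta-\tau|\big).
\end{equation}
Consider the polynomials $d=R\,P_{\tau_1}^2\cdots P_{\tau_q}^2$, where
\[
R(z)=\begin{cases}z^{m-4q}&m-4q\le2,\\
P_{\tau_0}(z)\,(z-a),\quad a=\frac\pi2-\tau_0&m-4q=3.\end{cases}
\]
For $k\ge1$, $\tau_k$ runs through a grid of spacing $M\delta$ in
$J_k$. When present, $\tau_0$ runs through a grid of spacing
$M\sqrt\delta$ in $J_0$. Here $M$ is a large constant. This gives at
least $c\delta^{-\gamma_m}$ members of $\St_m(\delta)$. Note that
\[
\frac\partial{\partial a}\arg(e^{i\theta}-a)
=\frac{\sin\theta}{|e^{i\theta}-a|^2}
\]
lies in $[0,2]$ for $\theta\in[0,\pi]$, and is at least $\frac12$ for
$\theta\in J_0$.

Let $d,\tilde d$ be two of these polynomials. Suppose that
$\tau_k\ne\tilde\tau_k$ for some $k\ge1$. By Eq.~\eqref{eq:step}, at
the midpoint of $\tau_k$ and $\tilde\tau_k$ their phases differ by at
least $2\pi-C/M-C\delta-\frac25>\pi$. Otherwise, say
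$h=\tilde\tau_0-\tau_0\ge M\sqrt\delta$. At the midpoint of $\tau_0$
and $\tilde\tau_0$,
\[
\Phi_d-\Phi_{\tilde d}\ge\pi-C\delta/h+h/2>\pi .
\]
So the polynomials are pairwise separated, and Lemma \ref{La:sep}
applies.
\vskip 0.2cm

\noindent
{\bf 5b}\quad A coarse partition of $\St_m(\delta)$.
\vskip 0.2cm

Number the zeros of each $d\in\St_m(\delta)$, and call $j$ {\em upper}
if $0<\theta_j<\pi$. Put $\kappa_*=\max_j\kappa_j$ and
\[
\ell_j=\min\Big(1,\ \min_{k\ne j}\,
\max\big(\|\theta_j-\theta_k\|,\kappa_j,\kappa_k\big)\Big),
\]
so that $\delta\le\kappa_j\le\ell_j\le1$. Let
$\epsilon=\epsilon(m)>0$ be small. In terms of the form $C\epsilon$,
the constant does not depend on $\epsilon$.

The {\em type} of $d$ records which $\theta_j$ are $0$, which are
$\pi$, which $j$ are upper, and which zeros are conjugate. It also
records the integer parts of all $\log_{1+\epsilon}\kappa_j$ and
$\log_{1+\epsilon}\ell_j$. There are at most $C\log^{2m}(1/\delta)$
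types. For each type and each upper $j$, cut $(0,\pi)$ into cells
whose lengths lie between $\epsilon\ell_j/4$ and $\epsilon\ell_j$ for
all polynomials of that type. A {\em class} consists of the
polynomials with a given type and a given cell for each upper
$\theta_j$.

Let $d,\tilde d$ be in one class. By Eq.~\eqref{eq:phase},
$\Phi_d-\Phi_{\tilde d}=\sum_kD_k$, where
\[
D_k(\theta)=H(\theta-\theta_k,\kappa_k)
-H(\theta-\tilde\theta_k,\tilde\kappa_k).
\]
Put $w_k=\|\theta-\theta_k\|+\kappa_k$. We have
$|\theta_k-\tilde\theta_k|\le\epsilon\ell_k$ and
$|\kappa_k-\tilde\kappa_k|\le\epsilon\kappa_k$. So
Eq.~\eqref{eq:dH} and the mean value theorem give
\begin{equation}\label{eq:far}
w_k\ge\ell_k/4\quad\Longrightarrow\quad
|D_k(\theta)|\le C\epsilon\,\kappa_k/w_k\le C\epsilon .
\end{equation}
At a given $\theta$, at most one index $j$ has $w_j<\ell_j/4$. Indeed,
two such indices with $\ell_k\le\ell_j$ would give
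$\max(\|\theta_j-\theta_k\|,\kappa_j,\kappa_k)<\ell_j$.

Let $\theta\in[0,\pi]$. If there is no such $j$, the phases differ by
at most $C\epsilon$. Suppose there is one. Unless $\theta$ lies
strictly between $\theta_j$ and $\tilde\theta_j$,
Eq.~\eqref{eq:H} gives $|D_j|\le\frac\pi2$, and the phases differ by
less than $\pi$. In the remaining case $j$ is upper, and by symmetry
we may assume $\theta_j<\theta<\tilde\theta_j$. With
$h=\tilde\theta_j-\theta_j$, Eq.~\eqref{eq:H} gives
\begin{equation}\label{eq:near}
0<D_j(\theta)\le\pi-\arctan\Big(\kappa_j\cot\frac h2\Big)
\le\pi-\frac12\min\Big(1,\frac{\kappa_j}h\Big).
\end{equation}
Hence $|\Phi_d-\Phi_{\tilde d}|<\pi$ at $\theta$, except possibly when
\begin{equation}\label{eq:bad}
\theta_j<\theta<\tilde\theta_j\qquad\text{and}\qquad
\kappa_j<h\le\epsilon\ell_j .
\end{equation}
Even then, $\Phi_d-\Phi_{\tilde d}\ge-C\epsilon$.
\vskip 0.2cm

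\noindent
{\bf 5c}\quad Refining the classes.
\vskip 0.2cm

To deal with Eq.~\eqref{eq:bad} we do not locate $\theta_j$ more
precisely. Instead we tie it to the phase contributed by the other
zeros,
\[
\varphi_j(\theta)=\sum_{k\ne j}H(\theta-\theta_k,\kappa_k).
\]
Fix a class, and an upper $j$ such that $\kappa_j<\epsilon\ell_j$ for
some member. Then $\kappa_j<2\epsilon\ell_j$ for all members. Let
$\theta$ lie in the cell of $\theta_j$. Then $w_j<\ell_j/4$, so
Eq.~\eqref{eq:far} applies to every $k\ne j$. Moreover
$\max(\|\theta_j-\theta_k\|,\kappa_k)\ge\ell_j$, whence
\[
w_k\ge\frac{\ell_j}2\qquad\text{and}\qquad
\frac{\kappa_k}{w_k}\le\frac{2\min(\kappa_*,\ell_j)}{\ell_j}\,.
\]
By Eqs.~\eqref{eq:dH} and \eqref{eq:far}, there is a number $L_j$,
depending only on the class and comparable to
$\min(\kappa_*,\ell_j)/\ell_j^2$, such that on this cell
\[
0\le\varphi_j'\le L_j\,,\qquad\qquad
|\varphi_j-\tilde\varphi_j|\le CL_j\ell_j
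\]
for all members $d,\tilde d$. Therefore
\[
b_j:=\varphi_j(\theta_j)-2L_j\theta_j
\]
ranges over an interval of length at most $CL_j\ell_j$. Split the
class according to the value of $b_j$, so that within each part
$|b_j-\tilde b_j|\le\sqrt{L_j\kappa_j}$. The number of parts needed is
at most
\begin{equation}\label{eq:parts}
C\sqrt{\min(\kappa_*,\ell_j)/\kappa_j}\,.
\end{equation}
Do this for every such $j$.

If $d,\tilde d$ lie in one of the resulting parts and
Eq.~\eqref{eq:bad} holds, then
\[
\varphi_j(\theta)-\tilde\varphi_j(\theta)\le
\varphi_j(\theta_j)-\tilde\varphi_j(\tilde\theta_j)+L_jh
=b_j-\tilde b_j-L_jh .
\]
Adding Eq.~\eqref{eq:near}, we get
\[
\Phi_d(\theta)-\Phi_{\tilde d}(\theta)\le
\pi+\sqrt{L_j\kappa_j}-\Big(L_jh+\frac{\kappa_j}{2h}\Big)
\le\pi-(\sqrt2-1)\sqrt{L_j\kappa_j}<\pi .
\]
By Lemma \ref{La:phase}, the interpolants with denominators in one
part form a convex piece.
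\vskip 0.2cm

\noindent
{\bf 5d}\quad Counting the parts of one type.
\vskip 0.2cm

Call an upper $j$ {\em anchored} if $\ell_j=1$, or if $\theta_j$ is
within $\ell_j$ of $0$ or $\pi$. For any other upper $j$, the minimum
defining $\ell_j$ is attained at an upper $k\ne j$. Indeed, it is not
attained at a real zero or at the conjugate of the $j$th zero, and a
zero below the real axis may be replaced by its conjugate. Choose one
such $k$ and draw an arrow $j\to k$. Then
$|\theta_j-\theta_k|\le\ell_j$ and $\ell_k\le\ell_j$.

Following the arrows, one reaches an anchored index or a cycle. The
cycles are disjoint, each has at least two indices, and $\ell_j$ is
constant on each. There are at most $C$ arrow patterns, so fix one.
The cell of an anchored index can be chosen in at most $C$ ways. If
$j\to k$ and the cell of $k$ is known, the cell of $j$ can be chosen
in at most $C$ ways. For one index on each cycle we allow all of the
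at most $C/\ell_j$ cells. By Eq.~\eqref{eq:parts}, the number of parts
with the given type and pattern is at most
\[
C\prod_{\rm cycles}\frac1\ell\ \prod_{j\ {\rm upper}}
\sqrt{\frac{\min(\kappa_*,\ell_j)}{\kappa_j}}
=C\exp\int_\delta^1n(t)\,\frac{{\rm d}t}t\,.
\]
Here all quantities are evaluated at any one polynomial with this type
and pattern, and
\[
n(t)=\#\{\text{cycles with }\ell\le t\}+
\tfrac12\#\{j\text{ upper}:\kappa_j\le t<\min(\kappa_*,\ell_j)\}.
\]
If $t\ge\kappa_*$, only cycles contribute. Each accounts for at least
four zeros, so $n(t)\le\lfloor m/4\rfloor$.

If $t<\kappa_*$, the indices on the counted cycles differ from those
in the second term, and all have $\kappa_j\le t$. At least one zero
has $\kappa_j>t$, so at most $\lfloor\frac{m-1}2\rfloor$ upper indices
are involved. Hence $n(t)\le\frac12\lfloor\frac{m-1}2\rfloor$.

The larger of these two bounds is $\gamma_m$. So each type gives at
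most $C\delta^{-\gamma_m}$ parts, and summing over the types completes
the proof.
\qed

\section{Examples and Concluding remarks}

\noindent
{\bf A.}\quad For $m=2$ the set $\St_2$ is a triangle of area $4$, and
Eq.~\eqref{eq:simplex} is an equality with
$\sigma=(0,\frac\pi2,\pi)$. One convex piece thus contains every
interpolant, but the two pieces built on $K_\eta$ need not. Take the
nodes $-1,-3$ of \cite[Example B]{AL}, with $y_1=y_2=1$. In the
variable $s$, let
\[
\eta=(s+1)(s+3),\qquad d=s^2+s+100,\qquad f=1+\frac\eta{10\,d}\,.
\]
At $s=i\sqrt w$ one has
$|d|^2\,{\rm Re}\,f=1.1w^2-208.9w+10030>0$, so $f$ is an interpolant.
At $w=50$ one has
${\rm Re}(d/\eta)=-\frac{2150}{3009}<-\frac1{10}$. So neither $d/\eta$
nor $(d+\frac1{10}\eta)/\eta$ is positive real, and $f$ lies in
neither piece.
\vskip 0.2cm

\noindent
{\bf B.}\quad The exponent $\gamma_3=\frac12$ has a simple picture.
The cubic $s^3+a_2s^2+a_1s+a_0$ has its zeros in $\C_l$ exactly when
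$a_2>0$ and $0<a_0<a_1a_2$. Write $a_1=u+v$ and $a_2=u-v$. For each
$u_0>0$, the inequalities
\[
0<a_0<2u_0u-u_0^2-v^2
\]
define a convex set of such cubics. The right-hand side falls short of
$a_1a_2$ by $(u-u_0)^2$. So for an error of $\delta$, only $u$ needs to
be discretized, and only with spacing $\sqrt\delta$. The numbers $b_j$
in stage 5c play the role of $u$.
\vskip 0.2cm

\noindent
{\bf C.}\quad The lower bounds do not hold for all data. If
$y_1=\cdots=y_m=-1$, every interpolant has the form $f=-1+r\eta/d$
with $d$ monic and $r>0$. Then $d/\eta=r/(1+f)$ is positive real, so
$d$ lies in the closure of $K_\eta$. For these data one convex piece
contains all the interpolants.
\vskip 0.2cm

{\bf Concluding remarks}
\vskip 0.2cm

\noindent
1.\quad The proofs of Theorems \ref{Tm:margin} and \ref{Tm:degree}
give the same estimates for the least number of convex subsets of
$\St_m$ which cover $\St_m(\delta)$. Like Theorem \ref{Tm:volume},
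they therefore apply to any design method which replaces stability by
convex constraints on the coefficients.
\vskip 0.2cm

\noindent
2.\quad Convexity here refers to the coefficients, or equivalently to
linear parameters such as the $c_1,\ldots,c_m$ of \cite{AL}. Nonlinear
parametrizations are not restricted by our results. For instance,
Eq.~\eqref{eq:SC} maps a cube onto $\St_m$.
\vskip 0.2cm

\noindent
3.\quad By Theorem \ref{Tm:volume}, the $m$th root of the largest
relative volume of a convex subset of $\St_m$ lies asymptotically
between $(\pi e)^{-1/2}\approx0.342$ and $(e/\pi)^{1/2}\approx0.930$.
We have not determined the exact rate, nor the correct power of the
logarithm in Theorem \ref{Tm:degree}.

\end{document}
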